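\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\dt}{\Delta t}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\vec}[1]{\mathbf{#1}}

\title{Short proofs of two results on implicit PDE solvers for monument conservation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Implicit finite difference schemes for $u_t=\nabla\cdot(D(u)\nabla u)$
  lead to a nonlinear system at each time step. The main result of a
  paper by Semplice is that Newton's method, started from the previous
  time level, solves this system if $\dt\le Ch$, with $C$ independent
  of the mesh size $h$. The previous level is assumed to sample a
  function with Lipschitz gradient.

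  We give a short self-contained proof, which needs neither the
  Kantorovich theorem nor a Lipschitz estimate for the Jacobian. It
  covers every non-negative $D\in C^1$, on uniform grids in any
  dimension with fixed Dirichlet data. We also prove, by a summation
  by parts, the optimality of the block preconditioner proposed in
  that paper for the one-dimensional marble sulfation model, assuming
  bounded concentrations, porosity bounded away from zero, $\dt=O(h)$
  and small $h$.
\end{abstract}

\section{Introduction}
Sulfur dioxide slowly turns the surface of a marble monument into
gypsum. The model of Aregba-Driollet, Diele and Natalini
\cite{ADDN04} describes this process by a reaction-diffusion system in
which the diffusivity depends on the solution. Forecasts cover long
periods, so implicit schemes and their large time steps are
attractive. They pay off only if the algebraic equations of a step can
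still be solved when $\dt$ is much larger than $h^2$.

Semplice \cite{Sem10} studied this question for the sulfation model
and for the possibly degenerate scalar equation
\begin{equation}\label{eq:pm}
  \frac{\partial u}{\partial t}=\nabla\cdot(D(u)\nabla u),\qquad D\ge0 .
\end{equation}
The main result, \cite[Theorem 2.3]{Sem10}, is the convergence of
Newton's method for a Crank--Nicolson step of \eqref{eq:pm} from
regular data, under the restriction $\dt\le Ch$. A second result,
\cite[Theorem 3.1]{Sem10}, gives an optimal preconditioner for the
Jacobian of the sulfation scheme. The numerical method was later
extended to general geometries in \cite{CSSC19}.

The only proof of the main result that we know is the one given for
Implicit Euler by Donatelli, Semplice and Serra-Capizzano
\cite[Proposition 2.3 and Theorem 2.7]{DSSC09} and adapted in
\cite{Sem10}. It splits the Jacobian into its diagonal and off-diagonal
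parts, expands their entries in $h$ and bounds the inverse by a Neumann
series. It then estimates the first Newton step and the Lipschitz
constant of the Jacobian, and applies the Kantorovich theorem
\cite{OR70}. That theorem is also the tool used in \cite{BC16} for a
related scheme for Richards' equation.

Our proof rests on one comparison. Freeze the diffusivity at the
previous time level and let $X$ be the matrix of the resulting linear
scheme. By the maximum principle, $X$ shortens no vector. On the ball
of radius $h$ about the previous level, the Jacobian stays within
$O(\dt/h)$ of this fixed matrix. Once that distance is at most $1/5$,
each Newton step at least halves the residual. The Neumann series, the
Lipschitz estimate and the Kantorovich theorem all drop out, and so
does the assumption that $D'$ is Lipschitz.

The ingredients are classical, and we prove them where they are used.
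The bound for $X$ is a case of the bound for diagonally dominant
matrices in \cite{Var75}. Proving the convergence of Newton's method
from a small oscillation of the derivative is an idea found in Bartle
\cite{Bar55}. The terms of the Jacobian that contain $D'$ were already
estimated by $O(\dt/h)$ in \cite[Remark 2.1]{DSSC09}, for the study of
the spectrum, and Remark 2.4 of that paper notes that the bound on the
inverse requires less regularity. What we add is the comparison with
one matrix on a whole ball of radius $h$, which is enough for the
entire theorem.

Section \ref{sec:scalar} contains this proof. Section
\ref{sec:sulfation}, which is independent of it, treats the
preconditioner by a standard energy estimate. Section
\ref{sec:conclusions} lists the questions that we do not address.

\section{Scalar equations}
\label{sec:scalar}
Throughout this section $D\in C^1(\R)$ is non-negative, and
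$\|\cdot\|$ is the maximum norm or the matrix norm that it induces.

\subsection{Numerical scheme}
Take a uniform Cartesian grid of spacing $h\le1$ on a box in $\R^\nu$,
with time-independent Dirichlet data. Write $k\sim j$ if $k$ is one of
the $2\nu$ neighbours of the interior node $j$. Vectors are indexed by
the interior nodes. At the boundary nodes, states $\vec u,\vec w$ are
extended by the Dirichlet data and increments $\vec v$ by zero. The
finite difference operator of \cite[(5)]{Sem10} is
\[
  (L_{D(\vec u)}\vec v)_j=\sum_{k\sim j}D_{jk}(\vec u)(v_k-v_j),
  \qquad
  D_{jk}(\vec u)=\frac{D(u_j)+D(u_k)}2 ,
\]
and the same formula defines its action on states. Let
$\vec w=\vec u^{n-1}$ be the previous time level. The new level
$\vec u^n$ is a zero of
\begin{equation}\label{eq:F}
  F(\vec u)=\vec u-\vec w-\frac{\dt}{h^2}
  \Big(\theta L_{D(\vec u)}\vec u+(1-\theta)L_{D(\vec w)}\vec w\Big),
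\end{equation}
where $\theta=\frac12$ for Crank--Nicolson and $\theta=1$ for Implicit
Euler.

We assume that, for a constant $M$ independent of $h$,
\begin{equation}\label{eq:H}
  |w_j|\le M\ \text{ at all nodes},\quad
  |w_k-w_j|\le Mh\ \text{ for }k\sim j,\quad
  \|L_{D(\vec w)}\vec w\|\le Mh^2 .
\end{equation}
The hypothesis of \cite{Sem10}, stated in its Proposition 2.1 and
used in the proof of its Theorem 2.3, is that $\vec w$ samples a
function with Lipschitz first derivatives. This implies \eqref{eq:H}.
The first two bounds are clear, and the contribution of each coordinate
direction to $(L_{D(\vec w)}\vec w)_j$ is
\[
  D_{j,j+1}(\vec w)(w_{j+1}-2w_j+w_{j-1})
  +\frac{D(w_{j+1})-D(w_{j-1})}2\,(w_j-w_{j-1})=O(h^2).
\]

\subsection{Newton method}
Define the constants
\begin{equation}\label{eq:C}
  K=\max_{|z|\le M+1}|D'(z)|,\qquad C=\frac1{10\,\nu\,(K+1)(M+4)},
\end{equation}
which do not depend on $h$. The frozen matrix, which acts on
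increments, and the ball are
\[
  X=I-\theta\frac{\dt}{h^2}L_{D(\vec w)},\qquad
  B=\{\vec u:\|\vec u-\vec w\|\le h\}.
\]

\begin{proposition}\label{prop:X}
  Assume \eqref{eq:H} and $\dt\le Ch$. Then $\|X\vec v\|\ge\|\vec v\|$
  for every $\vec v$, and $\|F'(\vec u)-X\|\le\frac15$ for every
  $\vec u\in B$.
\end{proposition}
\begin{proof}
  Changing the sign of $\vec v$ if necessary, choose $j$ with
  $v_j=\|\vec v\|$. Then $(L_{D(\vec w)}\vec v)_j\le0$, so
  $(X\vec v)_j\ge\|\vec v\|$.

  By the product rule, the $j$th entry of $(X-F'(\vec u))\vec v$ is
  \begin{multline}\label{eq:diff}
    \theta\frac{\dt}{h^2}\sum_{k\sim j}\Big[
    \big(D_{jk}(\vec u)-D_{jk}(\vec w)\big)(v_k-v_j)\\
    +\frac{D'(u_j)v_j+D'(u_k)v_k}2\,(u_k-u_j)\Big].
  \end{multline}
  On $B$ we have $|D_{jk}(\vec u)-D_{jk}(\vec w)|\le Kh$ and
  $|u_k-u_j|\le(M+2)h$. Each bracket is therefore at most
  $K(M+4)h\|\vec v\|$ in modulus, and
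  $\|F'(\vec u)-X\|\le2\nu K(M+4)\dt/h\le\frac15$.
\end{proof}

\begin{theorem}\label{th:newton}
  Let $D\in C^1(\R)$ be non-negative, let $\vec w=\vec u^{n-1}$ satisfy
  \eqref{eq:H}, and let $\dt\le Ch$ with $C$ as in \eqref{eq:C}. Then
  the Newton iterates
  \[
    \vec u^{n,0}=\vec u^{n-1},\qquad
    \vec u^{n,i+1}=\vec u^{n,i}-F'(\vec u^{n,i})^{-1}F(\vec u^{n,i})
  \]
  are well defined and converge to a zero $\vec u^n$ of $F$, with
  $\|\vec u^{n,i}-\vec u^n\|\le\frac52\,2^{-i}M\dt$.
\end{theorem}
\begin{proof}
  By Proposition \ref{prop:X} and the triangle inequality,
  \begin{equation}\label{eq:two}
    \|F'(\vec u)\vec v\|\ge\tfrac45\|\vec v\|,\qquad
    \|F'(\vec u)-F'(\tilde{\vec u})\|\le\tfrac25
    \qquad(\vec u,\tilde{\vec u}\in B).
  \end{equation}
  We show by induction that
  \[
    \|\vec u^{n,i}-\vec w\|\le(1-2^{-i})h,\qquad
    \|F(\vec u^{n,i})\|\le2^{-i}M\dt .
  \]
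  For $i=0$ this follows from \eqref{eq:H}, because
  $F(\vec w)=-\dt\,h^{-2}L_{D(\vec w)}\vec w$. Suppose that it holds
  for $\vec u=\vec u^{n,i}$. By \eqref{eq:two}, $F'(\vec u)$ is
  invertible and the Newton step $\vec v=-F'(\vec u)^{-1}F(\vec u)$
  satisfies
  \begin{equation}\label{eq:step}
    \|\vec v\|\le\tfrac54\|F(\vec u)\|\le\tfrac54\,2^{-i}M\dt\le2^{-i-1}h ,
  \end{equation}
  since $M\dt\le h/10$. This gives the first bound for $i+1$. In
  particular the segment from $\vec u$ to $\vec u+\vec v$ lies in $B$,
  so
  \begin{equation}\label{eq:half}
    \|F(\vec u+\vec v)\|
    =\Big\|\int_0^1\big(F'(\vec u+t\vec v)-F'(\vec u)\big)\vec v\,dt\Big\|
    \le\tfrac25\|\vec v\|\le\tfrac12\|F(\vec u)\| ,
  \end{equation}
  which gives the second.

  Summing \eqref{eq:step} shows that the iterates converge, with the
  stated error bound. The limit is a zero of $F$ by continuity.
\end{proof}

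This completes the proof of the main result. The next two remarks are
complements to it.

\begin{remark}
  The quadratic rate supplied by the Kantorovich theorem is not lost.
  Suppose, as in \cite{Sem10}, that $D'$ is Lipschitz, with constant
  $K_1$ on $[-M-1,M+1]$. Subtracting \eqref{eq:diff} at two points of
  $B$ gives
  \[
    \|F'(\vec u)-F'(\tilde{\vec u})\|\le\frac\Gamma h\|\vec u-\tilde{\vec u}\|,
    \qquad \Gamma=2\nu C\big(4K+(M+2)K_1\big).
  \]
  Inserting this in the integral in \eqref{eq:half}, we find that
  $r_i=\|F(\vec u^{n,i})\|/h$ satisfies $r_{i+1}\le\Gamma r_i^2$.
  Theorem \ref{th:newton} itself also covers $D(u)=|u|^m$ with
  $1<m<2$, for which $D'$ is not Lipschitz.
\end{remark}

\begin{remark}
  The statement of \cite[Theorem 2.3]{Sem10} does not repeat the
  regularity hypothesis on $\vec u^{n-1}$, but boundedness alone would
  not suffice. Take $\nu=1$, $\theta=\frac12$ and $D(z)=z^2(3-2z)^2$,
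  so that $D(0)=D'(0)=0$, $D(1)=1$ and $D'(1)=-2$. Let $\vec w$ be $1$
  at a node $j$ with two interior neighbours and $0$ at all other
  nodes. For $\dt=4h^2$, the matrix $F'(\vec w)$ annihilates the vector
  with entries $-1,2,-1$ at $j-1,j,j+1$ and $0$ elsewhere. The first
  Newton step is then undefined, although $\dt/h\to0$.
\end{remark}

\section{Marble sulfation}
\label{sec:sulfation}
In the model of \cite{ADDN04}, the concentrations $s$ of sulfur dioxide
and $c$ of calcium carbonate satisfy
\[
  \partial_t(\varphi(c)s)=-\frac a{m_c}\varphi(c)sc
  +d\,\nabla\cdot(\varphi(c)\nabla s),\qquad
  \partial_tc=-\frac a{m_s}\varphi(c)sc .
\]
Here $\varphi(c)=\alpha c+\beta$ is the porosity and $a,d,m_c,m_s$ are
positive constants. As in \cite[Theorem 3.1]{Sem10}, the domain is
$[0,1]$, with $s$ prescribed at $0$ and $\partial_xs=0$ at $1$.

\subsection{Discretization}
Let $h=1/N$. The unknowns are the nodal values $s_1,\dots,s_N$, with
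$s_0$ given, and one value $c_{jk}=c_{kj}$ in each of the $N$ cells
between adjacent nodes $j\sim k$ of $\{0,\dots,N\}$. With
$\kappa=\theta d\,\dt/h^2$, the staggered scheme of
\cite[Section 3.1]{Sem10} asks for a zero of
\begin{align*}
  F^{(s)}_j&=\mu_js_j+\kappa\sum_{k\sim j}\varphi(c_{jk})(s_j-s_k)-b_j,\\
  F^{(c)}_{jk}&=c_{jk}+\theta\dt\,\frac a{m_s}\,\varphi(c_{jk})\,c_{jk}\,
  \frac{s_j+s_k}2-b_{jk},
\end{align*}
where the terms $b$ depend only on the previous time level and
\[
  \mu_j=\frac12\sum_{k\sim j}\varphi(c_{jk})
  \Big(1+\theta\dt\,\frac a{m_c}\,c_{jk}\Big).
\]
The Jacobian and the preconditioner are
\[
  J=\begin{bmatrix}J^s_s&J^s_c\\J^c_s&J^c_c\end{bmatrix},\qquad
  P=\begin{bmatrix}J^s_s&J^s_c\\0&J^c_c\end{bmatrix},
\]
where $J^s_c=\partial F^{(s)}/\partial\vec c$, and likewise for the
other blocks. Imposing the Neumann condition by reflection at $x=1$
gives twice our $F^{(s)}_N$. This factor multiplies the same row of
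$J$, of $P$ and of the right-hand side, so it does not change the
left-preconditioned system.

\subsection{Solving the linear system}
A preconditioner is called optimal if GMRES achieves any given
reduction of the residual in a number of iterations bounded
independently of $N$. We write $(\delta\vec s)_j=s_j-s_{j-1}$ for
$j=1,\dots,N$ and $\omega=\max_j|(\delta\vec s)_j|$.

\begin{theorem}\label{th:P}
  Evaluate $J$ and $P$ at a state with $|s_j|\le M$, $|c_{jk}|\le M$
  and $\varphi(c_{jk})\ge\varphi_*>0$ at all nodes and cells. There are
  positive constants $A$ and $\dt_0$, depending only on $M$,
  $\varphi_*$ and the parameters of the model, such that for
  $\dt\le\dt_0$ the matrix $P$ is invertible and
  \begin{equation}\label{eq:rho}
    \|P^{-1}J-I\|_2\le\rho:=A\,\dt\Big(1+\frac{\omega\sqrt{\dt}}h\Big).
  \end{equation}
  All eigenvalues of $P^{-1}J$ lie within $\rho$ of $1$, and $i$ steps
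  of GMRES multiply the Euclidean norm of the preconditioned residual
  by at most $\rho^i$. If $\dt=O(h)$, then $\rho=O(\sqrt h)$, so $P$ is
  optimal as $h\to0$.
\end{theorem}
\begin{proof}
  For small $\dt$ we have $\mu_j\ge\varphi_*/4$, and the diagonal
  matrix $J^c_c=I+O(\dt)$ has diagonal entries at least $\frac12$. The
  matrices $J^c_s$ and $R=\partial(\mu_js_j)_j/\partial\vec c$ are
  bidiagonal, with entries $O(\dt)$ and $O(1)$ respectively, so their
  norms obey the same bounds.

  For $\vec y\in\R^N$ set $y_0=0$ and
  $E(\vec y)=(\|\vec y\|_2^2+\kappa\|\delta\vec y\|_2^2)^{1/2}$.
  Summation by parts gives, for every vector $\vec z$ of cell values,
  \begin{align}
    \vec y^\tr J^s_s\vec y
    &=\sum_j\mu_jy_j^2+\kappa\sum_j\varphi(c_{j-1,j})(\delta\vec y)_j^2
    \ge\frac{\varphi_*}4E(\vec y)^2,\label{eq:coer}\\
    |\vec y^\tr J^s_c\vec z|
    &=\Big|\vec y^\tr R\vec z
    +\kappa\alpha\sum_j(\delta\vec s)_j(\delta\vec y)_j\,z_{j-1,j}\Big|\notag\\
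    &\le\big(\|R\|_2+|\alpha|\omega\sqrt\kappa\big)E(\vec y)\|\vec z\|_2 .
    \label{eq:cont}
  \end{align}
  By \eqref{eq:coer}, $J^s_s$ is invertible, and hence so is $P$. Given
  $\vec x=(\vec x_s,\vec x_c)$, the vector
  $(\vec y,\vec z)=P^{-1}(J-P)\vec x$ solves
  \[
    J^c_c\vec z=J^c_s\vec x_s,\qquad J^s_s\vec y=-J^s_c\vec z .
  \]
  The first equation gives $\|\vec z\|_2=O(\dt)\|\vec x\|_2$.
  Multiplying the second by $\vec y^\tr$ and using \eqref{eq:coer} and
  \eqref{eq:cont} gives
  $\|\vec y\|_2\le E(\vec y)=O(1+\omega\sqrt\kappa)\|\vec z\|_2$. This
  proves \eqref{eq:rho}, and with it the claim on the eigenvalues.

  From an initial residual $\vec r_0$, the $i$th step of GMRES
  minimises $\|p(P^{-1}J)\vec r_0\|_2$ over the polynomials of degree
  at most $i$ with $p(0)=1$ \cite{Saa03}. The choice $p(t)=(1-t)^i$
  gives the factor $\rho^i$. The last claim follows from $\omega\le2M$.
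\end{proof}

\begin{remark}
  The proof in \cite{Sem10} also uses bounded concentrations and
  $\dt=O(h)$. It obtains Gershgorin discs of radius $O(\dt)$ by
  treating $J^s_c$ as bounded, which amounts to the further assumption
  $\omega\dt/h^2=O(1)$. In that case $\omega^2\dt/h^2=O(1)$, and
  \eqref{eq:rho} gives the same radius $O(\dt)$. Theorem \ref{th:P}
  gives optimality without this assumption, for example when $s$ jumps
  from its boundary value to zero inside pristine stone.
\end{remark}

\section{Conclusions and future developments}
\label{sec:conclusions}
Under \eqref{eq:H}, the restriction $\dt\le Ch$ does two things. It
makes the initial residual small compared with $h$, and it keeps the
Jacobian close to the frozen matrix on a ball of radius $h$. These two
facts suffice for the convergence of Newton's method.

Like the results that they reprove, our theorems concern a single time
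step. One constant $C$ serves for a whole computation as long as
\eqref{eq:H} holds with the same $M$. We have not shown that the scheme
preserves these bounds, and they fail at a front of infinite slope.
Likewise, Theorem \ref{th:P} concerns the exact application of
$P^{-1}$. The variant tested in \cite{Sem10}, in which one multigrid
V-cycle replaces $(J^s_s)^{-1}$, needs an additional multigrid
estimate.

\end{document}
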